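# A SUPERPOLYNOMIAL SMOOTHED LOWER BOUND FOR ACTIVE-SET METHODS THAT DELETE CONSTRAINTS AT SUBSPACE MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible descent methods of the active-set type for nonconvex quadratic programming are studied. The methods are assumed to delete constraints only at subspace minimizers, and only if their multipliers are negative. The pivot rule, the search directions, and the number of constraints deleted or added at once are arbitrary. For every sufficiently large $n$, a quadratic program on the $n$-dimensional unit cube, with data in $[-1,1]$, is constructed on which every such method, started at the vertex defined by the lower bounds, requires $n^{\Omega(\log n/\log\log n)}$ iterations. The bound holds under *every* perturbation of size at most $n^{-32}$ of *every* entry of the Hessian, the linear term, the constraint matrix, and the right-hand side. Consequently, no pivot rule gives these methods polynomial smoothed complexity from this starting vertex. No complexity-theoretic assumption is used.

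**Key words.** active-set method, nonconvex quadratic programming, smoothed analysis, pivot rule, lower bound

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C26

## 1. Introduction

We study the number of iterations that an active-set method needs to find a local minimizer of

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad Ax\ge b, \tag{1.1}
$$

where $H$ is symmetric and may be indefinite. Classical methods delete one constraint at a time; see, e.g., Fletcher [9] and Gill et al. [11]. Forsgren and Murray [10] allow several constraints to be deleted or added at once, with large problems in mind, and prove convergence to second-order points. Their analysis does not bound the number of iterations.

In the worst case this number is exponential. Schäffer and Yannakakis [15] show this for every pivot rule in local search for max-cut. Disser and Mosis [6] and Bach et al. [2] give bounds for the active-set method that hold for every pivot rule, the latter for the minimization of a concave quadratic. Fearnley et al. [8] show that finding a Karush–Kuhn–Tucker point of a quadratic on the cube is CLS-complete.

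The standard explanation of the gap between such results and practice is that bad instances are fragile. Spielman and Teng [16] prove that a simplex method takes expected time polynomial in the dimensions and in $1/\sigma$ when the data receive Gaussian noise of standard deviation $\sigma$. Bach and Huiberts [3] determine the optimal dependence on $\sigma$ up to logarithmic factors. For local max-cut, which is a multilinear case of (1.1) on the cube, every pivot rule has quasi-polynomial smoothed complexity (Etscheid and Röglin [7]). The complexity is polynomial if the weights of all pairs are perturbed (Angel et al. [1]).

We show that this explanation fails for (1.1). Consider methods that delete constraints only at subspace minimizers and only if their multipliers are negative. We construct a full ball of problems, of inverse-polynomial radius in the space of all data $(H,c,A,b)$, on which all these methods need superpolynomially many iterations from a fixed initial working set. The center of the ball is a problem on the unit cube, started at the origin. The precise statements are Theorem 5.1 and Corollary 5.2.

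The closest earlier results that we know are those of Christ and Yannakakis [5] for policy iteration and of Michel and Scott [13] for the 3-FLIP algorithm for max-cut. Christ and Yannakakis also obtain lower bounds that survive arbitrary inverse-polynomial perturbations. In both papers, however, the underlying graph is preserved, so that zero coefficients stay zero. Chen, Deng, and Teng [4] allow dense perturbations of bimatrix games, but their result is conditional on the hardness of PPAD. We know of no earlier unconditional superpolynomial bound for (1.1) in which all data are perturbed.

Our problem forces the method to measure the perturbation and cancel it. A smaller copy of the problem is then solved many times, at a scale where it would otherwise be dominated by the perturbation. Since the perturbation of $H$ is dense, every step disturbs all finer scales, and the measurement must be repeated at each level of the recursion. Two known ideas enter the construction. Mutual exclusion of variables is encoded by a quadratic form, in the manner of Motzkin and Straus [14], and variables are traded for accuracy level by level, as in the differencing method of Karmarkar and Karp [12].

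## 2. Notation and assumptions

A *working set* $\mathcal W$ at a feasible point $x$ indexes linearly independent constraints that are active at $x$. The pair $(x,\mathcal W)$ is a *subspace minimizer* if $c+Hx=A_{\mathcal W}^T\pi$ for a vector $\pi$ of multipliers and $H$ is positive semidefinite on the null space of $A_{\mathcal W}$. A *move* leads from a subspace minimizer $(x,\mathcal W)$ to any subspace minimizer $(x',\mathcal W')$ such that

$$
\mathcal W'\supseteq\{i\in\mathcal W:\pi_i\ge0\}\qquad\text{and}\qquad f(x')<f(x). \tag{2.1}
$$

A *run* is a sequence of moves, and its subspace minimizers are called its *points*.

The following assumptions are made on the method:

**A1.** The iterates are feasible, and each step keeps the constraints of the working set active, except for those being deleted.

**A2.** Constraints are deleted only at subspace minimizers, and only if their multipliers are negative.

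**A3.** After a deletion, the objective value is strictly smaller at the next subspace minimizer at which the method deletes constraints or stops.

Such a method generates a run, and each move takes at least one iteration. Our bound holds for all runs, so nothing is assumed about how the method gets from $x$ to $x'$. The class includes the methods of [9, 11]. It includes the method of [10] when its deleting direction is used only at subspace minimizers; the earlier deletions that [10] also permits are not covered.

In sections 3 and 4 the constraints are $x\ge0$. We then write $F$ for the objective function, $g$ for its gradient, and $\mathcal F$ for the complement of $\mathcal W$. Variables in $\mathcal F$ are *free*, and the multipliers are the components of $g$ outside $\mathcal F$. A subspace minimizer minimizes $F$ over all vectors supported on $\mathcal F$. Hence every move frees at least one variable with a negative multiplier.

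Throughout, $n$ is sufficiently large, and

$$
R=n^{-3},\quad \rho=n^{-5},\quad \mu=n^{-8},\quad \gamma=n^{-14},\quad \epsilon=n^{-20},\quad \delta=n^{-27},
$$

$$
P=\lceil\sqrt n\,\rceil,\qquad \ell=\lceil6\log_2n\rceil,\qquad J_n=\Big\lfloor\frac{\ln n}{3\ln\ln n}\Big\rfloor .
$$

Note that $P(16\ell)^{J_n}\le n^{5/6+o(1)}<n$. All constants in $O(\cdot)$ are absolute. For vectors and matrices, the notation applies entrywise.

## 3. Definition of the problems

Let $0\le J\le J_n$. A *machine of depth $J$* is a problem with data $(H,c)$ and constraints $x\ge0$ in which some variables are designated as *states*. One state is called *first* and one is called *last*. Two properties are required.

**M1.** There are at most $P(16\ell)^J$ variables, $c_{\rm first}=-1$, and

$$
-2\le c_i\le0,\qquad 1\le H_{ii}\le1+4J\rho^2,\qquad -20\rho\le H_{ij}\le n^3+4J\rho^2\quad(i\ne j).
$$

**M2.** Let $\tilde H=H+\Delta H$ be symmetric and $\tilde c=c+\Delta c$, where

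$$
|\Delta H_{ij}|\le(2-J/n)\delta,\qquad |\Delta c_i|\le\epsilon. \tag{3.1}
$$

Then every run for $(\tilde H,\tilde c)$ that starts with $\mathcal F=\{\text{first}\}$ satisfies the following:

(i) At each point exactly one state is free, and its value is at least $1/2$.

(ii) If this state is the last one, no multiplier is negative. Otherwise, some multiplier is at most $-\epsilon(\rho/2)^J$.

(iii) The last state is not free at any of the first $P^J-1$ points.

A single variable with $H=1$ and $c=-1$, which is both first and last, is a machine of depth $0$.

Now let $J\ge1$, and let $(H',c')$ be a machine of depth $J-1$, called the *inner* machine, with variable set $V$ and first state $v_1$. We add four *reference variables*, a set of *bits*, and a set of new states. From here on, "state" means a new state unless it is called inner. Entries of $H$ are defined symmetrically. All new variables have $H_{ii}=1$, and unspecified entries of $H$ and $c$ are zero.

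**3.1. The sensors.** Let $q_1,\dots,q_4$ be the reference variables, let $Y=V\cup\{q_1,\dots,q_4\}$, and put

$$
H_{VV}=H'+\rho^2c'c'^T .
$$

Each $z\in Y$ has two *partners* $z'$ and $z''$. They are $q_1,q_3$ if $z\in V$, and $q_{k-1},q_{k+1}$ (indices modulo 4) if $z=q_k$. Put

$$
H_{zz'}=H_{zz''}=\alpha_z=\sqrt{(H_{zz}-\mu)/2}=1/\sqrt2+o(1).
$$

The *sensor* of $z$ is the triple $T=(z',z'',z)$. Write $\alpha=\alpha_z$, and let $H_T$ be the associated principal submatrix. Since $H_{z'z''}=0$,

$$
v^TH_Tv=(v_1+\alpha v_3)^2+(v_2+\alpha v_3)^2+\mu v_3^2, \tag{3.2}
$$

$$
H_T^{-1}=\operatorname{diag}(1,1,0)+dd^T/\mu,\qquad d=(\alpha,\alpha,-1)^T. \tag{3.3}
$$

Thus a sensor amplifies one linear combination of the errors in its gradient by the factor $1/\mu$. These combinations form the matrix $\Phi$ defined by

$$
(\Phi r)_z=r_z-\alpha_z(r_{z'}+r_{z''}),\qquad r\in\mathbb R^Y .
$$

The block of $\Phi$ on the reference variables is symmetric, with eigenvalues $1$, $1$, and $1\pm\sqrt2+o(1)$. The other components of $r$ are recovered from $\Phi r$ by substitution. Hence $\Phi$ is nonsingular and $\|\Phi^{-1}\|_\infty=O(1)$.

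For each sensor we also define $p=\rho(1,1,10)^T$ and $\theta=p^TH_Tp=O(\rho^2)$.

**3.2. The bits.** A *test* is a pair $(z,j)$ with $z\in Y$ and $1\le j\le\ell$. Number the tests lexicographically by $t=1,\dots,L$, where $L=\ell|Y|$. Test $t=(z,j)$ has two bits $m_t^+$ and $m_t^-$. With $\beta_t=\frac12-\frac t{4L}$, put

$$
c_{m_t^\pm}=-\beta_t,\qquad H_{m_t^+m_t^-}=2,\qquad H_{Y,m_t^\pm}=\mp\frac{3\epsilon2^{-j}}{\beta_t}\,\Phi^{-1}e_z . \tag{3.4}
$$

For each $i\in Y$, the sum of $|H_{im}|$ over all bits $m$ is $O(\epsilon)$.

**3.3. The states.** There are five states for each test $t=(z,j)$, whose sensor is denoted by $T$. There are also three states for each *call* $k=1,\dots,P$.

A state *allows* both bits of every test that precedes it. For a state of test $t$ these are the tests $1,\dots,t-1$, and for a state of a call they are all tests. The table lists the other variables allowed, the variable *awaited* (if any), and the successors.

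| State | Also allows | Awaits | Successors |
|---|---|---|---|
| $\mathsf A_t$ | $z$ | $z$ | $\mathsf B_t$ |
| $\mathsf B_t$ | $T$ | $z'$ | $\mathsf C_t$ |
| $\mathsf C_t$ | $T$ | none | $\mathsf D_t^+,\ \mathsf D_t^-$ |
| $\mathsf D_t^\pm$ | $m_t^\pm$ | $m_t^\pm$ | $\mathsf A_{t+1}$, or $\mathsf E_1$ if $t=L$ |
| $\mathsf E_k$ | $v_1$ | $v_1$ | $\mathsf G_k$ |
| $\mathsf G_k$ | $V$ | none | $\mathsf K_k$ |
| $\mathsf K_k$ | none | none | $\mathsf E_{k+1}$ if $k<P$ |

The first state is $\mathsf A_1$, and the last is $\mathsf K_P$. A test sets up a sensor, reads it, and records the outcome in a bit. A call starts the inner machine, runs it, and resets it to zero.

Let $s$ be a state and let $i$ be a bit or an element of $Y$. If $s$ does not allow $i$, put $H_{si}=2$, with two exceptions:

$$
H_{\mathsf D_t^+,z}=4,\qquad H_{\mathsf K_k,i}=n^3\quad\text{if $i$ is an inner state other than the last.}
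$$

If $s$ allows $i$, put

$$
H_{si}=\begin{cases}-(H_Tp)_i&\text{if } s\in\{\mathsf A_t,\mathsf B_t,\mathsf C_t\}\text{ and } i\in T,\\ \rho c'_i&\text{if } s\in\{\mathsf E_k,\mathsf G_k\}\text{ and } i\in V,\\ 0&\text{if $i$ is a bit,}\end{cases}
$$

and add $\gamma$ to this entry if $s$ awaits $i$.

**3.4. The coupling of the states.** Put $c_s=-w_s$, where $w_{\mathsf A_1}=1$. For a successor $s'$ of $s$, let $w_{s'}=w_s$ if $s$ awaits a variable, and let $w_{s'}=w_s+R$ otherwise. Then $1\le w_s\le1+n^{-2}$.

If neither of two distinct states succeeds the other, their entry in $H$ is $2$. For a successor $s'$ of $s$, put

$$
H_{ss'}=\begin{cases}1+\gamma\rho/2&\text{if $s$ awaits a variable,}\\ 1+R/2&\text{if } s=\mathsf G_k\text{ or }s=\mathsf K_k,\\ (w_s+R-n\epsilon)(1-\theta)/w_s-p^Th^\pm&\text{if } s=\mathsf C_t\text{ and } s'=\mathsf D_t^\pm .\end{cases} \tag{3.5}
$$

Here $h^+=(2,2,4)^T$ and $h^-=(2,2,2)^T$ contain the entries that couple $\mathsf D_t^\pm$ to $T$. The last value in (3.5) lies between $1+R/2$ and $1+R$. Hence every entry between two distinct states is at least $1+\gamma\rho/2=1+n\epsilon/2$.

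The number of variables is $(|V|+4)(1+7\ell)+3P\le P(16\ell)^J$. The other bounds in M1 follow from the definitions, since $c'\le0$ and $0\le(H_Tp)_i\le12\rho$. It remains to establish M2.

## 4. Analysis of the runs

Fix a perturbation that satisfies (3.1). In this section, $F$, $g$, and subspace minimizers refer to the perturbed problem. By M1, for $x\ge0$,

$$
x^T\tilde Hx\ge(1-2\delta)\|x\|_2^2-21\rho\|x\|_1^2\ge\tfrac12\|x\|_2^2 . \tag{4.1}
$$

Hence $F(x)\le0$ implies $\|x\|_2=O(\sqrt n)$ and $\|x\|_1=O(n)$. This applies to every subspace minimizer. At such a point $\Delta Hx=O(n\delta)$, so the perturbation changes the gradient by $O(\epsilon)$.

The first lemma describes all subspace minimizers.

**LEMMA 4.1.** *At a subspace minimizer, at most one state and at most one bit of each test are free. If a state is free, it allows all other free variables. Moreover,*

$$
x_i=-c_i+O(n\rho)\quad(i\in\mathcal F\setminus Y),\qquad \|x_Y\|_1=O(\rho\,|\mathcal F\cap Y|), \tag{4.2}
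$$

$$
F(x)=-\tfrac12\sum_{i\in\mathcal F\setminus Y}c_i^2+O(n^{-3}). \tag{4.3}
$$

*A free bit of test $t$ that is not awaited by a free state has the value $\beta_t+O(\epsilon)$.*

*Proof.* Each pair excluded in the first two sentences gives a $2\times2$ principal submatrix of $\tilde H$ with negative determinant. For two states this uses $\delta=o(n\epsilon)$.

It follows that a free state or bit is coupled to the other free variables by entries of size $O(\rho)$. The equation $g_i=0$ then gives the first part of (4.2). Next, (4.1) and the equations $g_i=0$ for $i\in\mathcal F\cap Y$ give

$$
\tfrac12\|x_Y\|_2^2\le x_Y^T\tilde H_{YY}x_Y\le O(\rho)\|x_Y\|_1 .
$$

The second part of (4.2) follows from the Cauchy–Schwarz inequality. Since $F(x)=\frac12\tilde c^Tx$ and $c_Y=0$, we obtain (4.3). The last assertion follows from $g_i=0$ and (3.4). ∎

Call a subspace minimizer *regular* if a state $s$ is free and one bit of every test preceding $s$ is free. We then call $s$ the *current* state. The initial point of a run in M2 is regular. The next lemma shows that all its points are regular.

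**LEMMA 4.2.** *Let $x$ be regular, with current state $s$.*

(i) *Only successors of $s$, variables of $Y$ allowed by $s$, and a bit awaited by $s$ can have negative multipliers.*

(ii) *Suppose that $s$ awaits $i$ and has the successor $s'$. Then $g_{s'}>0$ if $x_i\le0.4\rho$, and $g_{s'}\le-\epsilon$ if $x_i\ge0.6\rho$.*

(iii) *Every move from $x$ keeps the free bits free. It leads to a regular point whose current state is $s$ or a successor of $s$.*

*Proof.* For any state $s'\ne s$, subtraction of $g_s=0$ gives

$$
g_{s'}=(H_{ss'}-1)x_s-(w_{s'}-w_s)+\sum_{i\in\mathcal F\setminus\{s\}}(H_{s'i}-H_{si})x_i+O(\epsilon). \tag{4.4}
$$

The negative entries of $H$ contribute only $O(n\rho)$ to any component of $g$. Hence a variable coupled to $s$ by an entry of at least $2$ has a multiplier of at least $1-o(1)$. The bit opposite to a free bit of test $t$ has a multiplier of at least $\beta_t-o(1)$.

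To prove (i), it remains to consider a predecessor $s'$ of $s$. By the table, a variable awaited by $s$ is not allowed by $s'$. On variables allowed by both states, their entries agree apart from a term $\gamma$ belonging to $s'$. Thus every term of the sum in (4.4) is nonnegative. Since $w_{s'}\le w_s$, we get $g_{s'}\ge n\epsilon x_s/2-O(\epsilon)>0$.

In (ii), the state $s'$ allows every variable that $s$ allows. Therefore (4.4) becomes $g_{s'}=\gamma(\rho x_s/2-x_i)+O(\epsilon)$. The assertion follows from $\gamma\rho=n\epsilon$.

For (iii), consider the sum in (4.3). By (i), at most one new bit becomes free, and it belongs to a later test than all bits now free. If the new point had no free state, the sum would decrease by at least $3/4$. If it had a free state but had lost a bit, the sum would decrease by at least $1/(8n)-O(n^{-2})$, since $\beta_t\ge1/4$ and $\beta_{t-1}^2-\beta_t^2\ge1/(8L)$. In both cases $F$ would increase, contrary to (2.1). Finally, by (ii), the state $\mathsf D_t^\pm$ can be left only when $m_t^\pm$ is free. ∎

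Define the *residual* at a regular point by

$$
r=\Delta c_Y+\sum_{m_t^\pm\in\mathcal F}\beta_tH_{Y,m_t^\pm}.
$$

If no free bit is awaited, Lemma 4.1 shows that the perturbation and the bits together contribute $r+O(n\delta)$ to $g_Y$. The next lemma shows that, whatever the pivot rule, a test records the sign of $(\Phi r)_z$ up to a small error.

**LEMMA 4.3.** *Suppose that a run reaches $\mathsf A_t$, where $t=(z,j)$, with $\mathcal F\cap Y=\emptyset$ and a residual $r$ such that $\|\Phi r\|_\infty\le4\epsilon$. Then every point of the run whose current state belongs to test $t$ has a multiplier of at most $-\epsilon$. When the run leaves these states, $\mathcal F\cap Y=\emptyset$, and the bit $m_t^\pm$ that has become free satisfies*

$$
\pm(\Phi r)_z\ge-\tau , \tag{4.5}
$$

*where $\tau$ is an absolute constant times $n^{-26}$.*

*Proof.* Write $y=x_T$. The states $\mathsf A_t$, $\mathsf B_t$, and $\mathsf C_t$ have a common value $w$ of $w_s$. Put $\bar w=w/(1-\theta)$. While one of these states $s$ is current, Lemma 4.1 gives $y=O(\rho)$, and completing the square gives

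$$
F(x)=F_0+\Psi+O(n^{-19}),\qquad \Psi=\tfrac12(1-\theta)(x_s-\bar w)^2+\tfrac12(y-x_sp)^TH_T(y-x_sp). \tag{4.6}
$$

The constant $F_0$ is the same for all three states. The largest error terms are $O(\gamma\rho)$ and $\Delta c^Tx=O(n\epsilon)$, and they are small compared to $\mu\rho^2=n^{-18}$. Formula (4.6) also holds at the comparison points used below, where each free bit is given its value $-c_i$.

*State $\mathsf A_t$.* Initially $g_z\le-9\rho$, and by Lemma 4.2 no other multiplier is negative. The next move therefore frees $z$. Then $x_z\ge9\rho$, so the multiplier of $\mathsf B_t$ is at most $-\epsilon$, and it is the only negative one.

The comparison point with $x_s=\bar w$ and $y=\bar w(p-(\rho/\alpha)d)$ is supported on the present free set, and it has $\Psi=(1+o(1))\mu\rho^2$. Since $F$ decreases along the run, $\Psi\le2\mu\rho^2$ at all later points with current state $\mathsf B_t$.

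*State $\mathsf B_t$.* By (3.2), the bound $\Psi\le2\mu\rho^2$ implies

$$
x_z\ge7\rho,\qquad |x_{z'}-x_{z''}|\le4\sqrt\mu\,\rho . \tag{4.7}
$$

In particular, $z$ is free and $g_z=0$. We have $H_T(y-x_sp)=g_T+O(\gamma)$. If both $g_{z'}$ and $g_{z''}$ exceed $-\epsilon$, then (3.3) gives

$$
x_{z'}\ge\rho x_s-O(\gamma/\mu)\ge0.9\rho,
$$

and the multiplier of $\mathsf C_t$ is at most $-\epsilon$. Thus some multiplier is always at most $-\epsilon$.

Suppose that the multiplier of $\mathsf C_t$ is negative. Then $x_{z'}>0.4\rho$, and all of $T$ is free by (4.7). Comparison with $x_s=\bar w$ and $y=\bar wp$ gives $F\le F_0+O(n^{-19})$. At the next point, therefore, $\Psi=O(n^{-19})$. By (3.2), $y-x_sp=O(\rho/\sqrt n)$, so all of $T$ is still free when $\mathsf C_t$ becomes current.

*State $\mathsf C_t$.* The equations $g_T=0$ and $g_s=0$ read

$$
H_T(y-x_sp)=-r_T+O(n\delta),\qquad x_s-p^TH_Ty=w+O(\epsilon).
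$$

Since $r=O(\epsilon)$, they give $x_s=\bar w+O(\epsilon)$. By (3.3),

$$
y=\bar wp+\frac{\varphi}{\mu}\,d+O(\epsilon),\qquad\text{where}\quad\varphi=(\Phi r)_z+O(n\delta).
$$

Using (3.5), we obtain

$$
g_{\mathsf D_t^\pm}=H_{\mathsf C_t\mathsf D_t^\pm}\,x_s+y^Th^\pm-(w+R)+O(\epsilon)=-n\epsilon+\frac{\varphi}{\mu}\,d^Th^\pm+O(\epsilon).
$$

Here $d^Th^+=4\alpha-4<-1$ and $d^Th^-=4\alpha-2>1/2$. Hence at least one of the two multipliers is at most $-\epsilon$. Furthermore, $g_{\mathsf D_t^\pm}<0$ implies $\pm\varphi\ge-4n\epsilon\mu$, which gives (4.5).

The next move makes current a state $\mathsf D_t^\pm$ whose multiplier is negative. By Lemma 4.1, no variable of $Y$ is then free.

*State $\mathsf D_t^\pm$.* The only negative multiplier is that of $m_t^\pm$, and it equals $-\beta_t+o(1)$. One move frees this bit. By Lemma 4.2, the successor then has a multiplier of at most $-\epsilon$, and the following move makes it current with $\mathcal F\cap Y=\emptyset$. ∎

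The tests therefore carry out a bisection in each component of $\Phi r$.

**LEMMA 4.4.** *In a run started with $\mathcal F=\{\mathsf A_1\}$, the hypotheses of Lemma 4.3 hold at every test that is reached. After the last test, $r=O(\epsilon\rho/n)$.*

*Proof.* Initially $\|\Phi r\|_\infty\le3\epsilon$. By (3.4), freeing the bit $m_t^\pm$ of test $(z,j)$ changes $(\Phi r)_z$ by $\mp3\epsilon2^{-j}$ and leaves the other components unchanged. If $|(\Phi r)_z|\le3\epsilon2^{-(j-1)}+\tau$ before this test, then (4.5) gives $|(\Phi r)_z|\le3\epsilon2^{-j}+\tau$ after it.

By induction, $\|\Phi r\|_\infty\le4\epsilon$ throughout. After the last test, $\|\Phi r\|_\infty\le3\epsilon2^{-\ell}+\tau=O(n^{-26})$. The result follows from $\|\Phi^{-1}\|_\infty=O(1)$ and $\epsilon\rho/n=n^{-26}$. ∎

The residual is now small enough for the inner machine to operate at the scale $\rho$.

**LEMMA 4.5.** *Suppose that a run started with $\mathcal F=\{\mathsf A_1\}$ reaches $\mathsf E_k$ with $\mathcal F\cap Y=\emptyset$. If it reaches $\mathsf K_k$, it has at least $P^{J-1}$ points with current state $\mathsf G_k$. Every point of call $k$ has a multiplier of at most $-\epsilon(\rho/2)^J$, except that no multiplier is negative when $\mathsf K_P$ is current. If $\mathsf E_{k+1}$ is reached, it is reached with $\mathcal F\cap Y=\emptyset$.*

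*Proof. State $\mathsf E_k$.* The only negative multiplier is $g_{v_1}=-\rho x_s+O(\gamma)$. One move frees $v_1$, with $x_{v_1}\ge0.9\rho$. The multiplier of $\mathsf G_k$ is then at most $-\epsilon$, and the next move makes $\mathsf G_k$ current.

This move keeps $v_1$ free. To see this, let $F_1=-\frac12w_{\mathsf E_k}^2-\frac12\sum_t\beta_t^2$. Compare the point before the move with the point at which $x_{v_1}=\rho$ and the other free variables equal $-c_i$. This gives $F\le F_1-\rho^2/3$. A regular point with current state $\mathsf G_k$ and $\mathcal F\cap Y=\emptyset$ has the larger value $F_1+O(n\epsilon)$.

*State $\mathsf G_k$.* Let $U$ consist of $\mathsf G_k$ and the free bits. While $\mathsf G_k$ is current, $U\subseteq\mathcal F\subseteq U\cup V$. The matrix $\tilde H_{UU}=I+\Delta H_{UU}$ is positive definite, and its inverse is $I+O(\delta)$. We eliminate $x_U$ by unconstrained minimization.

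The column of $H_{VU}$ that belongs to $\mathsf G_k$ is $\rho c'$. The other columns have absolute row sums $O(\epsilon)$. Hence the Hessian of the reduced function of $x_V$ is

$$
\tilde H_{VV}-\tilde H_{VU}\tilde H_{UU}^{-1}\tilde H_{UV}=H'+\Delta H',\qquad \Delta H'=\Delta H_{VV}+O(\rho\delta+n\epsilon^2).
$$

In particular, $|\Delta H'_{ij}|\le(2-(J-1)/n)\delta$.

Let $\bar x_U=-\tilde H_{UU}^{-1}\tilde c_U=-c_U+O(\epsilon)$, and let $\lambda=1+o(1)$ be its component for $\mathsf G_k$. The linear term of the reduced function is

$$
\Delta c_V+\tilde H_{VU}\bar x_U=\rho\lambda c'+r_V+O(n\delta)=\rho\lambda(c'+\Delta c').
$$

By Lemma 4.4, $\Delta c'=O(\epsilon/n)$.

Put $x_V=\rho\lambda\xi$. Up to a constant and a positive factor, the reduced function of $\xi$ is the inner objective with a perturbation that satisfies (3.1) for depth $J-1$. Elimination of a positive definite block preserves stationarity and positive semidefiniteness. Thus the points with current state $\mathsf G_k$ form a run of this perturbed inner machine, started with the free set $\{v_1\}$. Their multipliers on $V$ are $\rho\lambda$ times the inner multipliers.

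We apply M2 to the inner run. By (4.4),

$$
g_{\mathsf K_k}=-\big(\tfrac12+o(1)\big)R+\sum_{i\in V}(H_{\mathsf K_k,i}-\rho c'_i)\,x_i ,
$$

and all terms of the sum are nonnegative.

If the free inner state is not the last one, it contributes at least $n^3\rho\lambda/2\ge nR/3$ to the sum. Then $g_{\mathsf K_k}>0$, and $\mathsf G_k$ cannot be left. In this case, some multiplier on $V$ is at most $-\rho\lambda\epsilon(\rho/2)^{J-1}\le-\epsilon(\rho/2)^J$.

If the free inner state is the last one, the sum is $O(n\rho)=o(R)$, so that $g_{\mathsf K_k}\le-\epsilon$. By M2(iii), the inner run then has at least $P^{J-1}$ points.

*State $\mathsf K_k$.* No variable of $Y$ is allowed. If $k<P$, then (4.4) gives $g_{\mathsf E_{k+1}}=-(\frac12+o(1))R$. This is the only negative multiplier, so the next move makes $\mathsf E_{k+1}$ current with $\mathcal F\cap Y=\emptyset$. If $k=P$, no multiplier is negative, by Lemma 4.2(i). ∎

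The induction can now be completed.

**THEOREM 4.6.** *For all sufficiently large $n$ and every $J$ with $0\le J\le J_n$, there is a machine of depth $J$.*

*Proof.* The case $J=0$ and property M1 were treated in section 3. Lemmas 4.1 and 4.2 give M2(i), and Lemmas 4.3–4.5 give M2(ii). A run that reaches $\mathsf K_P$ passes through all $P$ calls, each of which has at least $P^{J-1}$ points. This gives M2(iii). The estimates use only the explicit bounds in M1 and M2 for the inner machine, so the required size of $n$ does not depend on $J$. ∎

## 5. Perturbation of all data

We now embed a machine in a problem on the cube. This provides a vertex as the starting point and allows the constraints to be perturbed as well.

**THEOREM 5.1.** *For all sufficiently large $n$ and every $J$ with $1\le J\le J_n$, there is a problem* (1.1) *whose constraints are $0\le x_i\le1$ and whose data lie in $[-1,1]$, with the following property.*

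*Change each entry of $H$, $c$, $A$, and $b$ by an arbitrary amount of at most $n^{-32}$, keeping $H$ symmetric. Consider any run that starts at the vertex whose working set consists of the $n$ perturbed lower bounds. Then every point reached in at most $n^{J/2}$ moves has a multiplier of at most $-n^{-26-6J}$.*

*In particular, for $J=J_n$, every method that satisfies* A1–A3 *and starts at this vertex needs more than*

$$
n^{\ln n/(7\ln\ln n)}
$$

*iterations to reach a subspace minimizer with nonnegative multipliers.*

*Proof.* Take a machine $(\hat H,\hat c)$ of depth $J$, with variable set $I$ and first state $1\in I$. Add a variable $x_0$ and a set $D$ of dummy variables, so that there are $n$ variables in total. Let $\omega=n^{-2}$, and define $u\in\mathbb R^I$ by $u_1=-1/2$ and $u_i=1$ for $i\ne1$. Put

$$
\phi(x)=\tfrac12x_I^T\hat Hx_I+\omega x_0\,\hat c^Tx_I+\omega(1-x_0)\,u^Tx_I+\tfrac18\omega^2x_0+\sum_{i\in D}x_i ,
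$$

and let $f=\phi/(2n^3)$. By M1, the data lie in $[-1,1]$. We work with $\phi$ and rescale at the end.

Let $\eta=n^{-32}$. The perturbed feasible region lies within $O(n\eta)$ of the cube in each coordinate. Choose one bound for each variable. The matrix of these $n$ perturbed constraints and its inverse both differ by $O(\eta)$ from a diagonal matrix of signs. We may therefore use the $n$ slacks as coordinates.

In these coordinates, the perturbation changes the Hessian of $\phi$ by $O(n^4\eta)$. It changes the linear term, and the gradient at any feasible point, by $O(n^5\eta)$. If the working set is contained in the chosen bounds, the multipliers are the corresponding components of the gradient.

*The first move.* Use the slacks of the lower bounds as coordinates, and normalize $\phi$ to be zero at the initial vertex. The values in this paragraph and the next hold up to $o(\omega^2)$. At the initial vertex, the multiplier for $x_1$ is $-\omega/2$, and all others are at least $\omega^2/8$. Since $\phi>0$ at the other end of the edge along $x_1$, the move leads to the minimizer on this edge. There $x_1=\omega/2$ and $\phi=-\omega^2/8$.

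*The second move.* The multiplier for $x_0$ is now $-\omega^2/8$. Those for $i\in I\setminus\{1\}$ are at least $\omega(1-10\rho)$, and those for $D$ equal $1$. Hence the next point lies on the two-dimensional face along $x_0$ and $x_1$. The Hessian on this face has determinant $-\omega^2/4$, so the point lies on an edge of the face. On the edge where $x_0$ is at its lower bound, $\phi$ is already minimal. On the edges where $x_1$ is at a bound, $\phi\ge0$. The move therefore leads to the minimizer in the relative interior of the edge where $x_0$ is at its upper bound.

*The remaining moves.* Now use the slacks of the upper bound for $x_0$ and of the lower bounds for all other variables. Consider the face on which the bounds chosen for $x_0$ and $D$ are active, and write the slacks for $I$ as $\omega\xi$. On this face, $\phi/\omega^2$ equals a constant plus a function $F(\xi)$. This function is the machine objective with a perturbation

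$$
\Delta H=O(n^4\eta)=O(n^{-28}),\qquad \Delta c=O(n^5\eta/\omega)=O(n^{-25}).
$$

The perturbation satisfies (3.1), and the point reached by the second move has the free set $\{1\}$.

We claim that the rest of the run is a run of this perturbed machine. Suppose that this holds up to a given point. By M2(i), some component of $\xi$ is at least $1/2$. All components of $u-\hat c$ are at least $1/2$. Hence the multiplier of the upper bound for $x_0$ is

$$
\omega^2\big((u-\hat c)^T\xi-\tfrac18\big)+O(n^5\eta)>0 .
$$

The multipliers for $D$ are also positive. By (2.1), all these constraints stay in the working set. The next point has $F(\xi)<0$, so (4.1) gives $\|\omega\xi\|_2=O(n^{-3/2})$, and no upper bound for $I$ is active there. The move is therefore a move of the machine, which proves the claim.

By M2(iii), the last state is not free within the first $P^J\ge n^{J/2}$ moves of the whole run. By M2(ii), each point of the machine reached in these moves has a multiplier for $f$ of at most

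$$
-\frac{\omega}{2n^3}\,\epsilon\,(\rho/2)^J\le-n^{-26-6J}.
$$

The first two points of the run satisfy the same bound. Finally, $J_n/2\ge\ln n/(7\ln\ln n)$ for large $n$. ∎

Since the theorem holds for every perturbation in a ball, it holds for every distribution concentrated there. In particular, it applies to Gaussian noise.

**COROLLARY 5.2.** *Take the problem of Theorem 5.1 with $J=J_n$. Add independent Gaussian variables with mean zero and standard deviation $\sigma\le n^{-33}$ to all entries of $c$, $A$, $b$, and the upper triangle of $H$, keeping $H$ symmetric. With probability at least $1-8n^2e^{-n^2/2}$, every method that satisfies* A1–A3 *and starts from the working set of lower bounds needs more than $n^{\ln n/(7\ln\ln n)}$ iterations to reach a subspace minimizer with nonnegative multipliers.*

*Hence, from this initial working set, no such method has an iteration bound polynomial in $n$ and $1/\sigma$, either in expectation or with constant probability.*

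*Proof.* There are at most $4n^2$ perturbed entries. Each perturbation exceeds $n^{-32}$ in magnitude with probability at most $2e^{-n^2/2}$. If none does, Theorem 5.1 applies. For the last assertion, take $\sigma=n^{-33}$. ∎

## 6. Discussion

A superpolynomial lower bound has been given for active-set methods that satisfy A1–A3 and start at a prescribed vertex. It holds throughout a ball of nonconvex quadratic programs of inverse-polynomial radius. Since it covers every run, it also applies to pivot rules that are randomized, use the history of the computation, or know the solution in advance. Deleting or adding several constraints at once does not avoid it.

The bound concerns exact termination, or termination with a small tolerance on the multipliers. For each fixed $J$, Theorem 5.1 gives $n^{J/2}$ iterations at the inverse-polynomial tolerance $n^{-27-6J}$. The superpolynomial bound needs a tolerance with only $O(\log^2n)$ binary digits. The exponents have not been optimized, and the result is asymptotic.

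The theorem does not show that the perturbed problems are hard for all algorithms, and it says nothing about convex problems or other starting points. Assumption A2 is used in an essential way, since the sensors are read only when they are at a subspace minimizer. It remains open whether a similar bound holds when constraints may be deleted earlier, as in [10], and whether the quasi-polynomial lower bound can be raised to an exponential one.
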